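# Looking Back Without Pairs: The Sample Complexity of Counterfactual World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual world model edits an observed transition into the one that another action would have produced. Such models are provably easier to learn than ordinary world models when the data come in pairs that share their noise. We ask how much of this advantage survives without pairs. For a finite class $\Omega$ of mechanisms and an unknown noise distribution on $S$ values, we determine the minimax error up to universal constants. Constant accuracy takes $\Theta(L+S^{2/3}L^{1/3})$ unpaired transitions, where $L=1+\log|\Omega|$, whatever the number of states and actions. In comparison, order $L$ pairs suffice, and an ordinary world model needs order $S$ transitions. For invertible mechanisms, **fitting a world model by maximum likelihood and inverting it is minimax optimal**, even at sample sizes where the fitted world model is almost entirely wrong. With hidden noise this procedure can fail, and we give another estimator that attains the same optimal rate. Both estimators yield bias bounds for counterfactual policy gradients.

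## 1 Introduction

Imagine a codebreaker who intercepts words of an unknown language, each enciphered under a publicly announced setting of an unknown machine. She wants to convert an intercept into what the machine would have sent under another setting. If she holds the same word under two settings, she can rule out a wrong machine at once. If she has no such pairs, she might expect to have to learn the language first. But she can also count coincidences (Friedman, 1922): deciphering with the right machine makes words repeat more often, long before she has seen most of the vocabulary.

An agent that learns a counterfactual world model (CWM) is in the same position. The setting is its state and action, the machine is the environment's mechanism, and the language is the distribution of environmental noise. Kim et al. (2026) prove that a CWM can be learned from paired transitions at a cost independent of the noise, whereas an ordinary world model (WM) must learn the noise distribution. Pairs, however, usually require a simulator. In their absence, Kim et al. train a WM and invert it. They show that the result is exact *if* the WM errs only in its noise distribution. They do not analyze whether training finds such a model, or how much data this takes.

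In this paper, we ask whether **looking back is still easier than imagining when there are no pairs**. It is, by a polynomial factor that we determine (Table 1). Specifically:

- We prove that inverting a maximum likelihood WM gives an accurate CWM from a number of transitions that is sublinear in the size of the noise alphabet.
- We prove a matching lower bound, for all sample sizes, alphabet sizes and class sizes. It holds even for estimators that choose their actions and leave the model class.
- We show that hidden noise can defeat maximum likelihood, and construct an estimator that remains optimal.
- We bound the resulting policy gradient bias, assuming coverage of single transitions only.

| Target | Data | Worst-case error from $N$ samples | Samples for small constant error |
|---|---|---|---|
| CWM (Kim et al.) | paired | $\le L/N$ | $O(L)$ |
| **CWM (this paper)** | **unpaired** | $\asymp\min\big\{1,\frac{L+\sqrt S\,(L\min\{N,S\})^{1/4}}{N}\big\}$ | $\Theta(L+S^{2/3}L^{1/3})$ |
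| WM (Kim et al.) | unpaired | $\gtrsim\min\{1,S/N\}$ | at least order $S$ |

*Table 1: Errors in squared Hellinger distance, with $S$ noise values and $L=1+\log|\Omega|$.*

## 2 Background

**Setup.** Write $c=(\mathbf x,a)$ for an *input*, that is, a state and an action, and $o=(c,y)$ for a transition with next state $y\sim p(\cdot|c)$. We observe $N$ i.i.d. transitions from $P=\mu(dc)\,p(dy|c)$. The input distribution $\mu$ is arbitrary and unknown. We use $\mathsf H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, which satisfies $\mathsf H^2\le\mathsf{TV}\le\sqrt2\,\mathsf H$. The letter $C$ denotes positive universal constants.

**Mechanisms.** Following Kim et al. (2026), the noise is independent of the input and has a visible part $v\in[S]$ and a hidden part $h$. A *mechanism* $\omega$ specifies a map $y=f_\omega(c,v,h)$, the law of $h$ given $v$, and a decoder with $g_\omega(c,f_\omega(c,v,h))=v$. It leaves the law $\nu$ of $v$ unspecified. If $q_\omega(\cdot|c,v)$ is the law of $y$ given $(c,v)$, each $\nu$ gives a WM
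$$p_{\omega,\nu}(\cdot|c)=\sum_{v}\nu(v)\,q_\omega(\cdot|c,v).$$
We assume $p=p_{\omega_*,\nu_*}$, where $\omega_*$ lies in a known finite class $\Omega$ and $\nu_*$ is unrestricted. A mechanism with no hidden noise is called *invertible*. Its maps $f_\omega(c,\cdot)$ are injective on $[S]$.

**Counterfactual world models.** A CWM is a kernel $k(\cdot|c,\hat o)$ that predicts the next state at input $c$ from a factual transition $\hat o=(\hat c,\hat y)$. The CWM $k_\omega$ of a mechanism decodes $v$ from $\hat o$, draws $h$ from its posterior, and returns $f_\omega(c,v,h)$. It does not depend on $\nu$.

**REINFORCE Look Back (RLB).** At each step $i<n$ of a real trajectory, RLB adds $m-1$ branches. They use fresh actions and apply a CWM to the real transitions from step $i$ on. Let $G_i^{(j)}$ be the return-to-go of trajectory $j$ and $\mathbf z_i^{(j)}$ the score of its first action, with $j=1$ the real trajectory. The policy gradient $\sum_i\gamma^i\,\mathbb E[G_i^{(1)}\mathbf z_i^{(1)}]$ is estimated by $\sum_i\gamma^i\widehat{\mathbf g}_i$, where
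$$\widehat{\mathbf g}_i=\frac1m\sum_{j=1}^m\Big(G_i^{(j)}-\frac1{m-1}\sum_{l\ne j}G_i^{(l)}\Big)\mathbf z_i^{(j)}.\tag{1}$$

## 3 Methods

We first treat invertible mechanisms, then hidden noise, and then policy gradients. The proofs are collected in Appendix A.

### 3.1 Counterfactual world models without pairs

**What can be learned.** Unpaired data cannot distinguish mechanisms that produce the same transition probabilities. RLB does not need to distinguish them, since it is unbiased under any of them (Kim et al., 2026, Corollary 1). It needs an edited real outcome to be distributed like a real outcome. We therefore measure
$$\mathsf{err}(k)=\mathbb E_{c,\hat c\,\overset{\rm iid}{\sim}\mu}\,\mathsf H^2\Big(\int k(\cdot|c,\hat c,\hat y)\,p(d\hat y|\hat c),\ p(\cdot|c)\Big).$$
By convexity, $\mathsf{err}(k)$ is at most the average squared Hellinger distance from $k$ to the true counterfactual. Proposition 2 of Kim et al. thus gives the first row of Table 1. Their Proposition 3 and Lemma 2 give the last row.

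Our upper bounds control a stronger quantity, the error that remains after the noise distribution is corrected:
$$\mathsf d(\omega)=\min_\nu\ \mathbb E_{c\sim\mu}\,\mathsf H^2\big(p_{\omega,\nu}(\cdot|c),\,p(\cdot|c)\big).$$
Lemma 1 shows $\mathsf{err}(k_\omega)\le4\,\mathsf d(\omega)$. The exactness of WM-induced CWMs in Proposition 6 of Kim et al. rests on assuming that this remaining error is zero. Throughout, set
$$L=1+\log|\Omega|,\qquad K=\min\{N,S\},\qquad \varepsilon_N=\min\Big\{1,\ \frac{L+\sqrt S\,(LK)^{1/4}}{N}\Big\}.$$

**WM-induced CWMs.** We fit a WM by maximum likelihood, discard its noise distribution, and keep its mechanism.

> **Proposition 1.** Let all mechanisms in $\Omega$ be invertible, and let $(\hat\omega,\hat\nu)$ maximize $\prod_{i=1}^N p_{\omega,\nu}(y_i|c_i)$. Then, for all $\mu$, $\omega_*$ and $\nu_*$,
> $$\mathbb E\,\mathsf{err}(k_{\hat\omega})\le4\,\mathbb E\,\mathsf d(\hat\omega)\le C\varepsilon_N.$$

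See Appendix A.3 for the proof. The conclusion does not come from accuracy of the WM. The fitted $\hat\nu$ has at most $N$ atoms. If $\max_v\nu_*(v)\le B/S$, the Cauchy–Schwarz inequality shows that the fitted WM has error at least $1-\sqrt{BN/S}$ at every input. For fixed $B$ and $S^{2/3}L^{1/3}\ll N\ll S$, **the same fitted model has error tending to one as a WM and to zero as a CWM.**

The reason is that maximum likelihood minimizes the empirical entropy of the decoded noise. This is a severely biased estimate of entropy. However, a wrong mechanism decodes a mixture of permuted copies of $\nu_*$, and mixing increases the expected empirical entropy at every sample size.

**Optimality.** No other procedure improves on this rate.

> **Proposition 2.** For all $N\ge1$, $S\ge2$ and $M\ge2$, there are an input distribution $\mu$ and a class of at most $M$ invertible mechanisms such that every estimated CWM $\hat k$ satisfies
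> $$\sup_{\omega_*,\nu_*}\mathbb E\,\mathsf{err}(\hat k)\ge\varepsilon_N/C,\qquad\text{with }L=1+\log M.$$
> The estimator may know $\mu$, randomize, choose its actions adaptively, and output any kernel.

Appendix A.4 contains the proof. For target errors $\varepsilon$ below a universal constant, the minimax sample complexity is therefore of order
$$\frac L\varepsilon+\min\Big\{\frac{S^{2/3}L^{1/3}}{\varepsilon^{4/3}},\ \frac{S^{3/4}L^{1/4}}{\varepsilon}\Big\}.$$
With just two actions and two candidate mechanisms, order $S^{2/3}$ unpaired transitions can be needed to do the work of a constant number of pairs.

### 3.2 Hidden noise

With hidden noise, different mechanisms can overfit by different amounts, as in the example of Neyman and Scott (1948).

> **Proposition 3.** For every $S$, there is an instance with two inputs and two mechanisms with hidden noise in which maximum likelihood returns $\mathsf{err}(k_{\hat\omega})>1/120$ with probability one whenever $1\le N<S/2$.

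The example is in Appendix A.5. To remove this effect, we compare real data with data replayed through a candidate mechanism. For a correct candidate the two have the same law, so there is no bias to correct.

**The replay tournament.** Let $t=N/10$ and draw four independent $\mathrm{Poi}(t)$ batch sizes. Three batches $\mathcal A,\mathcal B,\mathcal C$ consist of disjoint sets of real transitions. Each element of the fourth batch $\mathcal R_\omega$ is made from two further transitions $o$ and $(c',y')$. It has input $c'$ and a next state drawn from $q_\omega(\cdot|c',g_\omega(o))$. If the data run out, we return any mechanism.

To test $\omega$ against a rival $\omega'$, define for each $o=(c,y)$
$$\vartheta(o)=\frac{q_{\omega'}(y|c,g_{\omega'}(o))}{q_{\omega'}(y|c,g_{\omega'}(o))+q_\omega(y|c,g_\omega(o))},$$
using densities with respect to a common measure and $0/0=1/2$. Let $X_o$ count the elements of $\mathcal A$ that $\omega'$ decodes to the same value as $o$, each kept with probability $\vartheta(o)$. Let $Y_o$ count the elements of $\mathcal B$ that $\omega$ decodes to the same value as $o$, each kept with probability $1-\vartheta(o)$. Averaging over these independent coin flips gives a vote between the two mechanisms:
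$$\varphi(o)=\mathbb E\Big[\frac{X_o-Y_o}{\max\{X_o+Y_o,1\}}\ \Big|\ \mathcal A,\mathcal B\Big]\in[-1,1].$$
Let $\lambda=\lambda_0\min\{1,\sqrt{L/K}\}$ for a small universal constant $\lambda_0$. The evidence against $\omega$ is
$$T(\omega,\omega')=\sum_{o\in\mathcal C}\big(\lambda\varphi(o)-\lambda^2\varphi(o)^2\big)+\sum_{o\in\mathcal R_\omega}\big(-\lambda\varphi(o)-\lambda^2\varphi(o)^2\big).$$
The tournament returns $\hat\omega\in\arg\min_\omega\max_{\omega'}T(\omega,\omega')$.

> **Proposition 4.** For every finite class of mechanisms with arbitrary hidden noise, and for all $\mu$, $\omega_*$ and $\nu_*$, the replay tournament satisfies $\mathbb E\,\mathsf{err}(k_{\hat\omega})\le4\,\mathbb E\,\mathsf d(\hat\omega)\le C\varepsilon_N$.

We prove this in Appendix A.6. Together with Proposition 2, it shows that hidden noise does not change the minimax rate. No bound on densities or likelihood ratios is required, and next states may be continuous. For example, the result covers a finite class of conditional normalizing flows whose base density is an unknown histogram on $S$ fixed cells. Here $v$ is the cell and $h$ is the position within it.

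### 3.3 REINFORCE Look Back

> **Proposition 5.** Suppose that scores have norm at most $z_{\max}$. Suppose also that, at each step, real and generated returns-to-go lie in an interval of length $R$, and the law of the policy's real input is at most $\kappa\mu$. Then RLB with the CWM $k_\omega$ has bias of norm at most
> $$R\,z_{\max}\,n(n+1)\sqrt{2\kappa\,\mathsf d(\omega)}.$$

The proof is in Appendix A.7. With Proposition 1 or 4, one model trained on unpaired data has expected bias $O(R\,z_{\max}n^2\sqrt{\kappa\varepsilon_N})$, simultaneously for all such rewards and policies.

Proposition 11 of Kim et al. requires coverage of factual–counterfactual *pairs* of inputs. As they note, this fails for independently sampled continuous states. Proposition 5 requires only coverage of single inputs. Its price is the range $R$, where their bound has the size of the action effect.

## 4 Related Work

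**Counterfactual world models.** Buesing et al. (2019) argue that conditioning on experience helps when mechanisms are simpler than scenarios. Kim et al. (2026) prove a separation for paired data, and we use their model of visible and hidden noise. Balestriero et al. (2026) bound the error of reusing residuals from unpaired data. Their minimax rate concerns the duration of a transition with unlimited data, whereas ours concerns sample size.

**Mechanisms with unknown noise.** Nasr-Esfahany et al. (2023) study identifiability of bijective mechanisms. Closest in aim, Dance and Bloem-Reddy (2024) estimate counterfactual maps without modeling the noise, and prove consistency and asymptotic normality. Proposition 2 shows that, in Hellinger distance, guarantees cannot be uniform over arbitrarily complex noise. Figueiredo and Oliveira (2023) compute the maximum likelihood estimate for unrestricted permutation mechanisms. Minimizing the entropy of residuals is also an established idea (Wolsztynski et al., 2005). Our contribution there is its optimality with fewer samples than noise values.

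**Distribution testing.** The exponent $2/3$ is familiar from closeness testing (Batu et al., 2013; Chan et al., 2014). For squared Hellinger distance, Diakonikolas and Kane (2016) obtain $\min\{S^{2/3}\varepsilon^{-4/3},S^{3/4}/\varepsilon\}$ up to logarithms. Our lower bound adapts their construction with heavy and light symbols.

With two equally likely inputs, applying the high-probability tester of Diakonikolas et al. (2021) to every candidate gives a total variation analogue of our upper bound. This approach does not extend to many inputs. By their Theorem 1.4, testing whether $J$ inputs share one noise distribution takes order $S^{2/3}J^{1/3}+\sqrt{SJ}$ samples. This is at least $S$ when $J\ge S$, and it diverges for continuous states. Our bounds have no dependence on $J$: a valid mechanism can be selected from far fewer samples than are needed to test a single one.

**Selection by tests.** The tournament follows the general scheme of Birgé (2006), with scores in the style of testing by betting (Shekhar and Ramdas, 2024). Standard bounds for this scheme pay for the dimension of each model, here $S-1$. The thinned vote $\varphi$ avoids that cost. Its analysis uses a Poisson variant of the generalized Hölder inequality of Finner (1992), which we prove directly.

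## 5 Conclusion

Without pairs, the cost of a valid counterfactual world model grows as the two-thirds power of the size of the noise alphabet, while that of an ordinary world model grows linearly. Inverting a maximum likelihood world model attains the optimal rate for invertible mechanisms, and the replay tournament attains it with hidden noise. Misspecified classes and gradient-trained diffusion models remain open.

## A Theoretical results

### A.1 Assumptions

All spaces are standard Borel and all maps and kernels are measurable. Decoders and CWMs are extended arbitrarily to transitions that their mechanism cannot produce. As in the paired result of Kim et al., the class is finite and contains the truth. Both estimators enumerate it. The upper bounds hold for every class, while the lower bound concerns a worst-case class.

### A.2 Two general lemmas

Write $(kp)(\cdot|c,\hat c)=\int k(\cdot|c,\hat c,\hat y)\,p(d\hat y|\hat c)$.

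> **Lemma 1.** Fix $\omega$ and $\nu$, let $\Delta$ be either $\mathsf H$ or $\mathsf{TV}$, and put $e(c)=\Delta(p_{\omega,\nu}(\cdot|c),p(\cdot|c))$. Then
> $$\Delta\big((k_\omega p)(\cdot|c,\hat c),\,p(\cdot|c)\big)\le e(\hat c)+e(c).$$
> In particular, $\mathsf{err}(k_\omega)\le4\,\mathsf d(\omega)$.

*Proof.* A draw from the posterior of $h$, averaged over the observation, has the prior law. Hence $k_\omega$ maps $p_{\omega,\nu}(\cdot|\hat c)$ to $p_{\omega,\nu}(\cdot|c)$. Data processing and the triangle inequality give the first claim. Squaring and averaging give the second. ∎

Both upper bounds will follow from the next lemma.

> **Lemma 2.** Let $t\ge N/10$ and $\lambda=\lambda_0\min\{1,\sqrt{L/K}\}$, with $\lambda_0$ a universal constant. For each $\omega$, let $P_\omega$ be a probability measure, and let $\alpha,\beta$ be the densities of $tP,tP_\omega$ with respect to a measure $\xi$ of mass at most $2S$. Suppose that numbers $\Gamma_\omega$ and random variables $D_\omega$ satisfy
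> $$\Gamma_\omega\ge\frac14\int\frac{(\alpha-\beta)^2}{1+\alpha+\beta}\,d\xi,\qquad \log\mathbb Ee^{-D_\omega}\le-\frac\lambda2\Gamma_\omega+C\lambda^2K.$$
> If $\mathbb ED_{\hat\omega}\le\log|\Omega|$, then $\mathbb E\,\mathsf H^2(P,P_{\hat\omega})\le C\varepsilon_N$.

*Proof.* By Jensen's inequality, $\mathbb E\max_\omega(\frac\lambda2\Gamma_\omega-D_\omega)\le\log|\Omega|+C\lambda^2K$. Hence
$$\mathbb E\,\Gamma_{\hat\omega}\le4L/\lambda+C\lambda K\le C\bar\Gamma,\qquad\bar\Gamma=L+\sqrt{LK}.$$
Let $u=(\alpha-\beta)^2/(1+\alpha+\beta)$. If $\alpha+\beta\ge1$, then $(\sqrt\alpha-\sqrt\beta)^2\le2u$. Otherwise $(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|\le\sqrt{2u}$. Integrating and applying Cauchy–Schwarz,
$$2t\,\mathsf H^2(P,P_\omega)\le8\Gamma_\omega+4\sqrt{S\Gamma_\omega}.$$
Thus $\mathbb E\,\mathsf H^2(P,P_{\hat\omega})\le C(\bar\Gamma+\sqrt{S\bar\Gamma})/N$.

If $L\le K$, then $\bar\Gamma\le2\sqrt{LK}\le2S$, and this bound is at most $C\sqrt S(LK)^{1/4}/N$. If $L>K=S$, it is at most $CL/N$. If $L>K=N$, then $\varepsilon_N=1$. Since $\mathsf H^2\le1$ always holds, the claim follows. ∎

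### A.3 Proof of Proposition 1

We may assume $N\ge2$. Put
$$\psi(k)=k\log k,\qquad b(x)=1+(N-1)x,\qquad I(k,b)=k\log(k/b)-k+b.$$
We begin with the nonlinear part of the empirical entropy.

> **Lemma 3.** Let $(N_v)_{v\in[S]}$ be multinomial with $N$ trials and probabilities $(x_v)$, and let $W=\sum_vI(N_v,b(x_v))$. Then $\log\mathbb Ee^{s(W-\mathbb EW)}\le Cs^2K$ for $|s|\le1/8$.

*Proof.* Write $I(\cdot,b)=I^++I^-$, where $I^+=I\,\mathbf 1\{k>b\}$ is nondecreasing in $k$ and $I^-=I\,\mathbf 1\{k\le b\}$ is nonincreasing. Both are nonnegative. Fix a sign and a coordinate, and write $x=x_v$ and $b=b(x)$. We claim that a constant shift $Z$ of $I^\pm(N_v)$ satisfies
$$\mathbb E\big[Z^2e^{|Z|/4}\big]\le C\min\{1,Nx\}.\tag{2}$$

Suppose $Nx>1$, and take no shift. The Chernoff bounds for the two binomial tails give $\mathbb P(I(N_v,Nx)\ge u)\le2e^{-u}$. Since $Nx\le b\le Nx+1$ and $\partial_bI\le1$, we have $0\le Z\le I(N_v,Nx)+1$. This gives (2).

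Suppose $Nx\le1$, and take $Z=I^\pm(N_v)-I^\pm(0)$. Now $1\le b\le2$, so $|Z|\le\psi(N_v)+2$. Also $Z=0$ when $N_v=0$, and $\mathbb P(N_v=k)\le Nx/k!$ for $k\ge1$. The series $\sum_k(\psi(k)+2)^2k^{k/4}/k!$ converges, which gives (2).

For $|s|\le1/4$, it follows that
$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le\mathbb E[e^{sZ}-1-sZ]\le Cs^2\min\{1,Nx\}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus $\mathbb E\prod_vF_v(N_v)\le\prod_v\mathbb EF_v(N_v)$ for nonnegative functions that are all nondecreasing or all nonincreasing. We may therefore sum the last display over $v$, separately for each sign, and use $\sum_v\min\{1,Nx_v\}\le K$. Cauchy–Schwarz combines the two signs. ∎

*Proof of Proposition 1.* Fix $\omega$, and let $\mathcal Y_c=f_{\omega_*}(c,[S])$. Define a bijection $\tilde f(c,\cdot):[S]\to\mathcal Y_c$ that agrees with $f_\omega(c,\cdot)$ wherever the latter lies in $\mathcal Y_c$, matching the remaining indices in increasing order.

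Let $v_i$ be the true noise of the $i$-th transition, and let $v_i'$ be its noise as decoded by $\tilde f$. Write $N_v$ and $N_v'$ for the respective counts. Given $c_i=c$, the law $\nu_c$ of $v_i'$ is a permutation of $\nu_*$, and $\nu_{c_i}(v_i')=\nu_*(v_i)$. Unconditionally, the $v_i'$ are i.i.d. with law $\bar\nu=\mathbb E_c\nu_c$. Define
$$a=b(\nu_c(v)),\qquad\bar a=b(\bar\nu(v)),\qquad\Gamma=\mathbb E_c\sum_v(\sqrt a-\sqrt{\bar a})^2,\qquad D=\sum_v\psi(N_v)-\sum_v\psi(N_v').$$
If $\omega$ can produce all the observed transitions, $D$ is the maximized log-likelihood of $\omega_*$ minus that of $\omega$. Otherwise $\omega$ has likelihood zero. Hence $D\le0$ for $\omega=\hat\omega$.

**Step 1: the mean.** Let $\Phi(x)=\mathbb E\psi(\mathrm{Bin}(N,x))$. Since $\psi''(k)=1/k$ is convex, $\psi(k+2)-2\psi(k+1)+\psi(k)\ge1/(k+1)$. Differentiating $\Phi$ twice and using Jensen's inequality,
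$$\Phi''(x)\ge N(N-1)\,\mathbb E\frac1{1+\mathrm{Bin}(N-2,x)}\ge\frac{N(N-1)}{b(x)}.$$
So $\Phi-\frac N{N-1}\,b\log b$ is convex. Each $\nu_c$ is a permutation of $\nu_*$, and $\mathbb E_ca=\bar a$. Therefore
$$\mathbb ED=\sum_v\big[\mathbb E_c\Phi(\nu_c(v))-\Phi(\bar\nu(v))\big]\ge\frac N{N-1}\,\mathbb E_c\sum_v\Big[a\log\frac a{\bar a}-a+\bar a\Big].\tag{3}$$

**Step 2: a decomposition.** Let $W$ and $W'$ be the sums of Lemma 3 for the counts $N_v$ and $N_v'$. Let $X_i$ be $\log(a/\bar a)$ evaluated at $(c_i,v_i')$. Expanding $I$ gives
$$D=\sum_iX_i+W-W'.$$
Replace $X_i$ by $Y_i=\min\{X_i,2\}$ to obtain $D^\circ\le D$. The pair $(c_i,v_i')$ has law $\mu(dc)\nu_c(v)$, and $N\nu_c(v)\le\frac N{N-1}a$. Subtracting $N\,\mathbb E(X_1-2)_+$ from (3) thus gives
$$\mathbb ED^\circ\ge\frac N{N-1}\,\mathbb E_c\sum_v\Big[a\min\Big\{\log\frac a{\bar a},2\Big\}-a+\bar a\Big]\ge\Gamma.$$
For the last inequality, the bracket equals $a+\bar a$ when the minimum is $2$. Otherwise we use $\log u\ge2(1-u^{-1/2})$.

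**Step 3: the linear part.** For real $X$ and $Y=\min\{X,2\}$,
$$Y^2e^{\max\{-Y,0\}/2}\le11\,(1-e^{-X/2})^2.$$
For $X\ge0$, this follows from $Y\le2(1-e^{-X/2})/(1-e^{-1})$. For $X<0$, it follows from $e^{|X|/2}-1\ge\frac12|X|e^{|X|/4}$. When $X=\log(a/\bar a)$, we have $a(1-e^{-X/2})^2=(\sqrt a-\sqrt{\bar a})^2$. Since $N\nu_c(v)\le2a$, for $0\le s\le1/2$ we get
$$\log\mathbb Ee^{-s\sum_i(Y_i-\mathbb EY_i)}\le N\,\mathbb E[e^{-sY_1}-1+sY_1]\le11s^2\Gamma.$$

**Step 4: selection.** Apply Hölder's inequality to the three terms of $D^\circ$, using Step 3 and Lemma 3. For $0<\lambda\le\lambda_0$, with $\lambda_0$ small enough,
$$\log\mathbb Ee^{-\lambda D}\le-\lambda\Gamma+C\lambda^2(\Gamma+K)\le-\tfrac\lambda2\Gamma+C\lambda^2K.$$
Let $P_\omega$ be the law of $(c,\tilde f(c,v))$ for independent $c\sim\mu$ and $v\sim\bar\nu$. We apply Lemma 2 with $D_\omega=\lambda D$, with $t=N-1$, and with $\xi$ equal to $\mu$ times counting measure on $\mathcal Y_c$. Then $\alpha=a-1$ and $\beta=\bar a-1$, so
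$$(\sqrt a-\sqrt{\bar a})^2\ge\frac{(\alpha-\beta)^2}{4(1+\alpha+\beta)}.$$
The lemma gives $\mathbb E\,\mathsf H^2(P,P_{\hat\omega})\le C\varepsilon_N$.

**Step 5: from $\tilde f$ back to $f_\omega$.** Let $E_\omega$ be the set of transitions that $\omega$ cannot produce. The maps $\tilde f$ and $f_\omega$ differ at $(c,v)$ only if $(c,\tilde f(c,v))\in E_\omega$. So the total variation distance between $P_\omega$ and $\mu\,p_{\omega,\bar\nu}$ is at most
$$P_\omega(E_\omega)\le2P(E_\omega)+4\,\mathsf H^2(P,P_\omega).$$
The triangle inequality gives $\mathsf d(\omega)\le10\,\mathsf H^2(P,P_\omega)+4P(E_\omega)$.

No observation lies in $E_{\hat\omega}$. By a union bound, $P(E_{\hat\omega})>u$ has probability at most $\min\{1,|\Omega|e^{-Nu}\}$. Integrating gives $\mathbb EP(E_{\hat\omega})\le\min\{1,L/N\}\le\varepsilon_N$. Lemma 1 completes the proof. ∎

### A.4 Proof of Proposition 2

Let $\ell=\lfloor\log_2M\rfloor$, which is within a constant factor of $L$. We give one construction for each term of $\varepsilon_N$ and use whichever yields the larger bound. In both, $\omega$ is a uniformly random vector of signs, and we bound the Bayes risk.

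**The term $L/N$.** Let $\ell'=\min\{\ell,N\}$. There is one action. Each of the states $1,\dots,\ell'$ has probability $1/(2N)$, and state $0$ has the remaining probability. The noise always equals $1$. At state $0$, the mechanism is the identity. At state $j$, it swaps the symbols $1$ and $2$ if $\omega_j=-1$ and is the identity otherwise.

With probability at least $1/2$, state $j$ is never observed. The prediction for $(\hat c,c)=(0,j)$ is then independent of $\omega_j$, so its average error is at least $1-1/\sqrt2$. This pair of inputs has probability at least $1/(4N)$. The risk is therefore at least $\min\{1,\ell/N\}/C$.

This proves the proposition if $S<5\ell$, or if $N$ is below any fixed constant. From now on, assume $S\ge5\ell$ and that $N$ exceeds a large universal constant.

**The second construction.** There is one state and there are two actions, so $c\in\{0,1\}$, with $\mu$ uniform. Put
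$$r=\Big\lfloor\frac{S-1}{2\ell}\Big\rfloor,\qquad J=r\ell\ge\frac S5,\qquad\eta=\min\Big\{\frac12,\frac NJ\Big\},\qquad\delta=\min\Big\{\Big(\frac\eta{500r}\Big)^{1/4},\frac NJ\Big\}.$$
Use a symbol $0$ and $J$ couples of symbols $(j,\pm)$, divided into $\ell$ blocks of $r$ couples. Action $0$ is the identity. Action $1$ maps $(j,s)$ to $(j,\omega_bs)$, where $b$ is the block of $j$, and fixes all other symbols.

Draw weights $w$ independently of $\omega$. Set $w(0)=2N$ and give unused symbols weight zero. Each couple is independently *heavy* with probability $\eta$, in which case both its symbols have weight $1$. Otherwise it is *light*, with $w(j,s_j)=\delta$ and $w(j,-s_j)=0$ for a uniform sign $s_j$. Let $\nu_*=w/|w|$, where $|w|$ is the total weight. Except with probability $e^{-N/3}$, at most $2N$ couples are heavy, and then $|w|\le7N$.

Give the estimator $\mathrm{Poi}(|w|)$ samples from each action. Except with probability $2e^{-N/4}$, it has at least $N$ of each and can simulate any adaptive $N$-sample estimator. It suffices to bound the risk in this experiment and subtract $2e^{-N/4}$. The counts are sufficient. Given $(\omega,w)$, they are independent Poisson variables whose means are the weights, permuted by the action.

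**The signs $\omega_b$ are hard to learn.** Let $Q_\pm$ be the law of the four counts of a couple given $\omega_b=\pm1$, averaged over its weights. These laws differ only on outcomes in which action $0$ shows one symbol $i\ge1$ times, action $1$ shows one symbol $k\ge1$ times, and the other two counts vanish. There are four such outcomes for each $(i,k)$. On each of them,
$$|Q_+-Q_-|\le\frac{\delta^{i+k}}{2\,i!\,k!},\qquad Q_-\ge\frac{\eta e^{-4}}{i!\,k!},$$
where the second bound comes from the heavy case. Hence
$$\mathsf{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)\le\frac{e^4(e^{\delta^2}-1)^2}\eta\le\frac{4e^4\delta^4}\eta\le\frac1{2r}.$$
Given $\omega$, the couples are independent. By Pinsker's inequality, the counts of up to $r$ couples of block $b$ have laws within total variation $1/2$ under the two values of $\omega_b$. The other blocks are independent of $\omega_b$ and of these counts.

**Any accurate kernel must guess these signs.** Let $u(y)=\sum_{\hat y}w(\hat y)\,\hat k(y|1,0,\hat y)$ be the unnormalized prediction from action $0$ to action $1$. Call a light couple $j$ *bad* if
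$$\Big(\sqrt{u(j,\omega_bs_j)}-\sqrt\delta\Big)^2+u(j,-\omega_bs_j)\ge\delta/4.$$
Each bad couple contributes at least $\delta/(32|w|)$ to $\mathsf{err}(\hat k)$.

Condition on the event that $j$ is light and all four of its counts vanish. This event is independent of $\omega$ and has probability $(1-\eta)e^{-2\delta}\ge e^{-2}/2$. On it, $s_j$ is uniform and independent of $\omega$, $\hat k$ and the other weights jointly. Because $u$ is linear in $w$,
$$u(j,+)-u(j,-)=B+As_j,$$
where $A$ depends only on $\hat k$, and $B$ does not depend on $s_j$.

If $j$ is not bad, then $u(j,\omega_bs_j)>\delta/4>u(j,-\omega_bs_j)$, so $\omega_bs_j(B+As_j)>0$. If this holds for both values of $s_j$, adding the two inequalities gives $\omega_bA>0$. By the total variation bound, $\omega_bA\le0$ has conditional probability at least $1/4$. In that case, at least one value of $s_j$ makes $j$ bad. Thus each couple is bad with probability at least $e^{-2}/16>1/120$.

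The Bayes risk of the original estimator is therefore at least
$$\frac{\delta J}{224N}\Big(\frac1{120}-e^{-N/3}\Big)-2e^{-N/4}.$$
Finally, $\eta J\ge K/10$ and $J\ge S/5$, so
$$\delta J=\min\big\{(\eta J^3\ell/500)^{1/4},\,N\big\}\ge\min\big\{\sqrt S(\ell K)^{1/4},\,N\big\}/C.$$
In particular $\delta J\ge1/C$, so the exponential terms are negligible for large $N$. This gives the second term of $\varepsilon_N$. ∎

### A.5 Proof of Proposition 3

Let $\mu$ be uniform on $\{0,1\}$. Under $\omega_*$, the visible value $1$ produces a next state that is uniform on $[S]\times\{0,1\}$, chosen by hidden noise. Every other visible value produces its own next state outside this set. Let $\nu_*$ be the point mass at $1$.

Under the rival $\omega'$, the visible value $v$ produces $(v,h_c)$ at input $c$. Here $h_0$ and $h_1$ are independent Bernoulli variables with means $1/2$ and $1/4$.

The maximized likelihood of $\omega_*$ is $(2S)^{-N}$. With the empirical law of $v$, the likelihood of $\omega'$ is at least $(4N)^{-N}$. So $\hat\omega=\omega'$ whenever $N<S/2$. From input $0$ to input $1$, the CWM $k_{\omega'}$ produces a second coordinate with mean $1/4$ instead of $1/2$. Hence
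$$\mathsf{err}(k_{\omega'})\ge\tfrac14\big(1-\sqrt{1/8}-\sqrt{3/8}\big)>1/120.\qquad∎$$

### A.6 Proof of Proposition 4

Votes at different transitions reuse the same counts. The first lemma lets us bound their joint exponential moment one transition at a time.

> **Lemma 4.** Let $(A_v)_{v\in[S]}$ be independent Poisson variables. Let $\sigma$ be a finite measure, $g$ a map to $[S]$, and $\vartheta$ a map to $[0,1]$, such that $\int_{g=v}\vartheta\,d\sigma\le1/2$ for every $v$. Given $A$, let $X_o\sim\mathrm{Bin}(A_{g(o)},\vartheta(o))$. For uniformly bounded measurable functions $F_o$,
> $$\log\mathbb E\exp\int\mathbb E[F_o(X_o)|A]\,\sigma(do)\le\int\log\mathbb Ee^{F_o(X_o)}\,\sigma(do).$$

*Proof.* Subtract constants so that $\mathbb Ee^{F_o(X_o)}=1$. Points with $\vartheta(o)=0$ then contribute nothing, and we discard them. Put $\bar F_o=\mathbb E[F_o(X_o)|A]$ and $j=\lfloor1/\vartheta(o)\rfloor\ge1/(2\vartheta(o))$.

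Distribute $A_{g(o)}$ items independently, placing each in any given one of $j$ bins with probability $\vartheta(o)$ and discarding it otherwise. By Poisson splitting, the bin counts are independent copies of $X_o$. Each also has the same conditional law given $A$ as $X_o$. Conditional Jensen therefore gives $\mathbb Ee^{j\bar F_o}\le1$, and hence $\mathbb Ee^{\bar F_o/(2\vartheta(o))}\le1$.

The measure $2\vartheta\sigma$ has some mass $s_v\le1$ on $\{g=v\}$. By convexity,
$$\exp\int_{g=v}\bar F_o\,d\sigma\le1-s_v+\int_{g=v}e^{\bar F_o/(2\vartheta)}\,2\vartheta\,d\sigma.$$
The right side has mean at most one. The left sides are independent across $v$, so their product has mean at most one. ∎

The second lemma treats a single vote.

> **Lemma 5.** Let $X\sim\mathrm{Poi}(\alpha)$ and $Y\sim\mathrm{Poi}(\beta)$ be independent. Put $\rho=\alpha+\beta$, $V=(X-Y)/\max\{X+Y,1\}$, and $u=(\alpha-\beta)^2(1-e^{-\rho})/\rho$, with $u=0$ if $\rho=0$. For $0\le\lambda\le1/16$,
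> $$\log\mathbb E\exp\big(-2\lambda(\alpha-\beta)V+6\lambda^2\rho V^2\big)\le-2\lambda u+C\lambda^2\big(u+\min\{1,\rho\}\big).$$

*Proof.* Assume $\rho>0$ and let $r=(\alpha-\beta)/\rho$. Given $X+Y=k\ge1$, the vote $V$ is an average of $k$ independent signs with mean $r$. Thus $(\alpha-\beta)\mathbb EV=u$. If $\rho\le1$, Hoeffding's lemma and $|V|\le1$ give the bound $-2\lambda u+8\lambda^2\rho$.

Let $\rho>1$. For $0\le s\le2$, Hoeffding's inequality given $X+Y$ yields
$$\mathbb P(|V-r|>s)\le2\,\mathbb Ee^{-(X+Y)s^2/2}=2e^{-\rho(1-e^{-s^2/2})}\le2e^{-\rho s^2/5}.$$
The probability is zero for $s>2$. So $\zeta=\sqrt\rho\,(V-r)$ satisfies $\mathbb P(|\zeta|>s)\le2e^{-s^2/5}$ for all $s\ge0$. Standard sub-Gaussian bounds (Vershynin, 2018, §§2.5–2.6) give $\log\mathbb Ee^{s(\zeta-\mathbb E\zeta)}\le Cs^2$ for all real $s$, and $\log\mathbb Ee^{s\zeta^2}\le Cs$ for $0\le s\le1/10$.

The exponent in the statement is at most
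$$-2\lambda u-2\lambda\sqrt\rho\,r\,(\zeta-\mathbb E\zeta)+12\lambda^2\rho r^2+12\lambda^2\zeta^2.$$
Apply Cauchy–Schwarz to the two random terms, and use $\rho r^2\le2u$. ∎

*Proof of Proposition 4.* All four batch sizes are at most $2t$, except with probability $4e^{-N/30}\le C\varepsilon_N$. In that case at most $10t=N$ transitions are used. We may therefore analyze the tournament on an infinite sample.

Let $\nu_\omega$ be the law of $g_\omega(o)$ under $P$, and let $P_\omega=\mu\,p_{\omega,\nu_\omega}$. Then $P_{\omega_*}=P$ and $\mathsf d(\omega)\le\mathsf H^2(P,P_\omega)$. For each $\omega$, the batches $\mathcal A,\mathcal B,\mathcal C,\mathcal R_\omega$ are independent Poisson processes with intensities $tP,tP,tP,tP_\omega$. A Poisson process with intensity $Q$ satisfies $\mathbb E\exp\sum_oF(o)=\exp\int(e^F-1)\,dQ$ for bounded $F$.

**Evidence against the truth.** For $|x|\le1/2$, we have $e^{x-x^2}\le1+x$. For every $\omega'$, it follows that
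$$\mathbb E\big[e^{T(\omega_*,\omega')}\,\big|\,\mathcal A,\mathcal B\big]\le\exp\Big(t\lambda\int\varphi\,d(P-P_{\omega_*})\Big)=1.$$
Put $D_\omega=T(\omega,\omega_*)$. By the definition of $\hat\omega$,
$$\mathbb ED_{\hat\omega}\le\mathbb E\max_{\omega'}T(\omega_*,\omega')\le\log|\Omega|.\tag{4}$$

**Evidence against other mechanisms.** Fix $\omega$ and take $\omega'=\omega_*$. Define
$$\xi_\omega=\mu(dc)\sum_vq_\omega(dy|c,v),\qquad\xi=\xi_{\omega_*}+\xi_\omega.$$
Each set $\{g_\omega=v\}$ has $\xi_\omega$-mass one, so $\xi$ has mass $2S$. Moreover, $\vartheta=d\xi_{\omega_*}/d\xi$. The densities of $tP$ and $tP_\omega$ with respect to $\xi$ are
$$\alpha(o)=t\,\nu_*(g_{\omega_*}(o))\,\vartheta(o),\qquad\beta(o)=t\,\nu_\omega(g_\omega(o))\,(1-\vartheta(o)).$$
These are exactly the means of the independent Poisson variables $X_o$ and $Y_o$.

Let $F_o(X_o,Y_o)$ be the exponent in Lemma 5 with parameters $\alpha(o),\beta(o)$. It is uniformly bounded, since $\alpha,\beta\le t$. For $|x|\le1/2$, we have $e^{x+x^2}\le1+x+3x^2$. Therefore, with $\sigma=\xi/2$,
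$$\log\mathbb E[e^{-D_\omega}|\mathcal A,\mathcal B]\le\int\big(-\lambda(\alpha-\beta)\varphi+3\lambda^2(\alpha+\beta)\varphi^2\big)\,d\xi\le\int\mathbb E[F_o(X_o,Y_o)|\mathcal A,\mathcal B]\,d\sigma.$$
The last step applies Jensen's inequality to $\varphi^2$.

For every $v$,
$$\int_{g_{\omega_*}=v}\vartheta\,d\sigma=\int_{g_\omega=v}(1-\vartheta)\,d\sigma=\frac12,$$
so Lemma 4 applies to both batches. First apply it to the counts of $\mathcal B$, given $\mathcal A$, with the functions $y\mapsto\mathbb E[F_o(X_o,y)|\mathcal A]$. Since the map $Z\mapsto\log\mathbb Ee^Z$ is convex, we obtain
$$\log\mathbb E[e^{-D_\omega}|\mathcal A]\le\int\mathbb E[F_o'(X_o)|\mathcal A]\,d\sigma,\qquad F_o'(x)=\log\mathbb Ee^{F_o(x,Y_o)}.$$
Now apply Lemma 4 to the counts of $\mathcal A$ with the functions $F'_o$, and then apply Lemma 5. With $\Gamma_\omega=\int u\,d\xi$,
$$\log\mathbb Ee^{-D_\omega}\le\int\log\mathbb Ee^{F_o(X_o,Y_o)}\,d\sigma\le-\lambda\Gamma_\omega+C\lambda^2\Big(\Gamma_\omega+\int\min\{1,\alpha+\beta\}\,d\xi\Big).$$
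The last integral is at most $\min\{2S,2t\}\le2K$. For small $\lambda_0$, the right side is thus at most $-\frac\lambda2\Gamma_\omega+C\lambda^2K$.

Finally, $1-e^{-\rho}\ge\rho/(1+\rho)$ gives $u\ge(\alpha-\beta)^2/(1+\alpha+\beta)$. With (4), all hypotheses of Lemma 2 hold. Hence $\mathbb E\,\mathsf d(\hat\omega)\le C\varepsilon_N$, and Lemma 1 completes the proof. ∎

### A.7 Proof of Proposition 5

Fix a step $i$ and drop it from the notation. Let $\mathbf g=\mathbb E[G^{(1)}\mathbf z^{(1)}]$. Given the branching state, the score of a branch has mean zero and is independent of all other trajectories. Expanding (1) gives
$$\mathbb E\,\widehat{\mathbf g}=\frac{\mathbf g}m+\mathbb E[G^{(2)}\mathbf w],\qquad\mathbf w=\frac{(m-1)\mathbf z^{(2)}-\mathbf z^{(1)}}m,\qquad\|\mathbf w\|\le z_{\max}.$$

Let $\nu$ attain $\mathsf d(\omega)$, and put $e(c)=\mathsf{TV}(p_{\omega,\nu}(\cdot|c),p(\cdot|c))$. At step $s\ge i$, let $\hat c_s$ and $c_s$ be the inputs of the real trajectory and of branch $2$. Given their joint past, the next state of the branch has law $(k_\omega p)(\cdot|c_s,\hat c_s)$. By Lemma 1, this is within $e(\hat c_s)+e(c_s)$ of $p(\cdot|c_s)$ in total variation.

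Construct an ideal branch with inputs $c_s^\circ$ and return $G^\circ$, starting from $c_i^\circ=c_i$. Given the past of all three trajectories, its next state has law $p(\cdot|c_s^\circ)$. While it agrees with branch $2$, couple their next states maximally and give them the same actions. Afterwards, let it run independently.

Given the branching state, the ideal branch is a true policy trajectory, independent of the real action at step $i$. Hence $\mathbb E[G^\circ\mathbf w]=(m-1)\mathbf g/m$, and
$$\|\mathbb E\,\widehat{\mathbf g}-\mathbf g\|\le R\,z_{\max}\,\mathbb P(G^{(2)}\ne G^\circ)\le R\,z_{\max}\sum_{s=i}^{n-1}\mathbb E\big[e(\hat c_s)+e(c_s^\circ)\big].$$
Both $\hat c_s$ and $c_s^\circ$ have the law of the policy's real input at step $s$. By coverage and $\mathsf{TV}^2\le2\,\mathsf H^2$, each of $\mathbb Ee(\hat c_s)$ and $\mathbb Ee(c_s^\circ)$ is at most $\sqrt{2\kappa\,\mathsf d(\omega)}$. Summing over $i$, with $\gamma\le1$ and $\sum_{i=0}^{n-1}2(n-i)=n(n+1)$, proves the claim. ∎
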